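# Sharp bounds for merging a family of nonexpansive mappings after one parallel evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{T_i\}$ be a family of $m\le\infty$ nonexpansive mappings with a common fixed point in a real Hilbert space of dimension $2\le d\le\infty$. We study arbitrary, possibly nonlinear, rules that compute one step $x\mapsto Sx$ from the residuals $x-T_ix$ alone. Suppose that $S$ must be $(1+\varepsilon)$-Lipschitz for every family, where $\varepsilon>0$. We show that the best guaranteed decrease of the squared distance to common fixed points, relative to the largest squared residual, is
$$\min\Big\{1,\ \frac1m+\frac{\varepsilon}{\sqrt{\min\{d,\log(2+\varepsilon m)\}}}\Big\}$$
up to absolute constants. For $\varepsilon=0$ and finite $m$, every rule is an average with fixed weights, and the exact value is $(1+\sqrt m)^{-2}$. For an uncountable index set, no rule preserves both nonexpansiveness and the common fixed point set, although any $\varepsilon>0$ allows a quasi-nonexpansive substitute. In contrast, every family can be absorbed into one Lipschitz-type bifunction with absolute constants.

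**MSC:** 47H09; 47J25; 52A20; 90C33

**Keywords:** nonexpansive mappings; common fixed point; Steiner point; equilibrium problems; Lipschitz-type continuity

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space of dimension $d\in\{2,3,\dots,\infty\}$, and $\Gamma$ is an index set with $m\in\{1,2,\dots,\infty\}$ elements. Infinite index sets may be uncountable. We write $\Pr_K$ for the metric projection onto $K$, and use the conventions $1/\infty=0$ and $\log\infty=\infty$.

A *family* is a collection $\{T_i\}_{i\in\Gamma}$ of nonexpansive self-mappings of a closed convex set $C\subseteq\mathcal H$ such that $F=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. For $f:C\times C\to\mathbb R$, let $\operatorname{Sol}(f,C)=\{x\in C:f(x,y)\ge0\ \forall y\in C\}$. Thanh [1] studied the problem
$$\text{find }x^*\in F\cap\operatorname{Sol}(f,C)\tag{1.1}$$
under these conditions:

- (A₁) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
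- (A₂) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ (the Lipschitz-type condition);
- (A₃) $f$ is upper semicontinuous;
- (A₄) each $f(x,\cdot)$ is convex and subdifferentiable on $C$;
- (A₅) problem (1.1) has a solution.

Like the earlier method of Zhou [2], the schemes of [1] evaluate every $T_i$ at one point $x$. They then form the points $y^i=(1-\alpha_i)x+\alpha_iT_ix$ and add cutting half-spaces for each index. By [1, (2.10)],
$$\|y^i-p\|^2\le\|x-p\|^2-\alpha_i(1-\alpha_i)\|x-T_ix\|^2\quad\forall p\in F.\tag{1.2}$$
We ask whether a *single* point $Sx$, computed from the same evaluations, can satisfy such an inequality for all $i$ at once, while $S$ stays nonexpansive or at least Lipschitz. The Lipschitz version is natural because the method of [2] was designed for Lipschitz quasi-pseudocontractions.

To make this precise, equip $\ell_\infty(\Gamma,\mathcal H)$ with the norm $|u|=\sup_i\|u_i\|$, and put
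$$Q(u)=\{q\in\mathcal H:\|u_i\|^2\le2\langle u_i,q\rangle\ \forall i\},\qquad\mathcal U=\{u:Q(u)\ne\emptyset\}.$$
Thus $q\in Q(u)$ means that $\|q-u_i\|\le\|q\|$ for all $i$. Given a family, let
$$r(x)=(x-T_ix)_{i\in\Gamma},\qquad\rho(x)=|r(x)|.$$
Then $r$ is $2$-Lipschitz, and $x-p\in Q(r(x))$ for $p\in F$.

A *rule* is any map $\Phi:\mathcal U\to\mathcal H$ with $\Phi(0)=0$. It assigns to each family the mapping
$$Sx=x-\Phi(r(x)).$$
We call $\Phi$ an *$L$-rule* if $S$ is $L$-Lipschitz for every family, and *faithful* if $\operatorname{Fix}(S)=F$ for every family. It has *efficiency* $\kappa\ge0$ if, for every family,
$$\|Sx-p\|^2\le\|x-p\|^2-\kappa\rho(x)^2\quad\forall x\in C,\ p\in F.\tag{1.3}$$
Let $\kappa(\varepsilon)$ be the supremum of the efficiencies of $(1+\varepsilon)$-rules. All rules constructed below take $\Phi(u)$ in the closed convex hull of $0$ and the $u_i$, so that $S(C)\subseteq C$.

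The classical rule is due to Bruck [3]. For countable $\Gamma$, the average
$$Sx=\sum_ib_iT_ix,\qquad b_i>0,\quad\sum_ib_i=1,$$
is nonexpansive and has fixed point set $F$. A relaxed average gives efficiency of order $1/m$. Following a largest residual, as in remotest-set control [4], gives efficiency $1/4$ for finite $m$ by (1.2), but it is discontinuous.

One can smooth that choice by variable weights. However, Epasto *et al.* [5] proved that weights which approximately select the largest of $m$ numbers have $(\ell_\infty,\ell_1)$-Lipschitz constant at least of order $\log m$. We select a vector directly, by means of the Steiner point. The use of this point as a Lipschitz selector, and its failure in infinite dimension, are classical [6, 7]. Compositions and $W$-mappings [8] evaluate the $T_i$ at different points. They are not rules in our sense, and we make no claim about them.

In this paper we determine $\kappa(\varepsilon)$ up to absolute constants for all $m$, $d$ and $\varepsilon>0$, and exactly for $\varepsilon=0$. The main work is the upper bound for small $\varepsilon$. We then treat uncountable families and Hölder continuous substitutes, and return to problem (1.1).

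Three lemmas are needed. We write $y1_A$ for the element of $\ell_\infty(\Gamma,\mathcal H)$ equal to $y$ on $A$ and $0$ elsewhere. Two finitely supported elements $u,u'$ are *compatible* if some $e\in\mathcal H$ has positive inner product with every nonzero entry of $u$ and of $u'$.

**Lemma 1.1**

(i) *A rule has efficiency $\kappa$ if and only if*
$$2\langle\Phi(u),q\rangle-\|\Phi(u)\|^2\ge\kappa|u|^2\quad\forall u\in\mathcal U,\ q\in Q(u).\tag{1.4}$$

(ii) *If $u,u'$ are compatible and $h\in Q(u-u')$, there are a family and points $x,x'$ with $r(x)=u$, $r(x')=u'$ and $x-x'=h$. Hence every $(1+\varepsilon)$-rule satisfies*
$$\|h-\Phi(u)+\Phi(u')\|\le(1+\varepsilon)\|h\|,\tag{1.5}$$
*and in particular*
$$\langle\Phi(u)-\Phi(u'),h\rangle\ge-\varepsilon\|h\|^2.\tag{1.6}$$

(iii) *A $(1+\varepsilon)$-rule satisfies $\|\Phi(u)-\Phi(u')\|\le2(1+\varepsilon)|u-u'|$ for compatible $u,u'$.*

*Proof* By Kirszbraun's theorem [9, Chapter 1], a nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ extends to a nonexpansive map on $\mathcal H$.

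(i) Inequality (1.4) with $u=r(x)$ and $q=x-p$ is (1.3). Every pair $u,q$ arises in this way: extend $T_i0=0$, $T_iq=q-u_i$.

(ii) For large $t$ we have $x'=te\in Q(u')$ and $x=te+h\in Q(u)$. The assignment $T_i0=0$, $T_ix=x-u_i$, $T_ix'=x'-u_i'$ is then well defined and nonexpansive. Extend it to $\mathcal H$.

(iii) Take $\|e\|=1$ and $\eta\ge|u-u'|$, and let $A$ be the union of the two supports. The element $u''=u+\eta e1_A$ is compatible with both $u$ and $u'$, and $\eta e\in Q(u''-u)\cap Q(u''-u')$. Apply (1.5) to both pairs and use the triangle inequality. □

For $u\in\ell_\infty(\Gamma,\mathcal H)$, let $K(u)$ be the closure of the set of finite sums
$$\sum_iw_iu_i\qquad\text{with}\quad w_i\ge0,\quad\sum_iw_i\le1,\quad\sum_iw_i\|u_i\|\ge\tfrac12|u|.\tag{1.7}$$
This set is nonempty, bounded and convex. We denote the Hausdorff distance by $d_H$.

**Lemma 1.2** *We have $d_H(K(u),K(u'))\le7|u-u'|$, and*
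$$2\langle y,q\rangle\ge\max\{\|y\|^2,\tfrac14|u|^2\}\quad\forall y\in K(u),\ q\in Q(u).\tag{1.8}$$

*Proof* For $y$ as in (1.7), $2\langle y,q\rangle\ge\sum w_i\|u_i\|^2\ge(\sum w_i\|u_i\|)^2$. This gives (1.8).

Let $\delta=|u-u'|>0$. If $|u'|\le3\delta$, then $d_H\le|u|+|u'|\le7\delta$. Otherwise put $t=3\delta/|u'|<1$, and choose $j$ with $\|u_j'\|\ge(1-t/2)|u'|$. Weights $w$ admissible for $u$ satisfy
$$\sum w_i\|u_i'\|\ge\tfrac12|u|-\delta\ge\tfrac12(1-t)|u'|.$$
Since $(1-t)^2/2+t(1-t/2)=1/2$, the weights $w'=(1-t)w+t1_{\{j\}}$ are admissible for $u'$. Moreover,
$$\Big\|\sum w_i'u_i'-\sum w_iu_i\Big\|\le\delta+2t|u'|=7\delta.$$
Interchanging $u$ and $u'$ finishes the proof. □

Let $K$ be a nonempty compact convex subset of a finite-dimensional subspace $E$, with support function $\sigma_K$. Its *Steiner point* is $\operatorname{st}K=\mathbb E[\sigma_K(\xi)\xi]$, where $\xi$ is a standard Gaussian vector in $E$. This point lies in $K$ and does not depend on $E$ [10]. The following estimates are standard Gaussian computations.

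**Lemma 1.3** *Let $K,K'$ be such sets and $\delta=d_H(K,K')$. If $d<\infty$, then $\|\operatorname{st}K-\operatorname{st}K'\|\le\sqrt d\,\delta$. If $K,K'$ are polytopes with at most $N^2$ vertices each, $N\ge2$, then $\|\operatorname{st}K-\operatorname{st}K'\|\le4\sqrt{\log N}\,\delta$.*

*Proof* Assume $\delta>0$. Testing against unit vectors and using the Cauchy–Schwarz inequality gives
$$\|\operatorname{st}K-\operatorname{st}K'\|^2\le\mathbb E|\sigma_K(\xi)-\sigma_{K'}(\xi)|^2.$$
The first bound follows from $|\sigma_K(\xi)-\sigma_{K'}(\xi)|\le\delta\|\xi\|$.

For polytopes, subtract from each vertex its projection onto the other polytope. This gives at most $2N^2$ vectors $y_l$ of norm at most $\delta$, with $|\sigma_K(\xi)-\sigma_{K'}(\xi)|\le\max_l|\langle\xi,y_l\rangle|$. As $\mathbb E\exp(\langle\xi,y_l\rangle^2/4\delta^2)\le\sqrt2$, Jensen's inequality yields
$$\mathbb E\max_l\langle\xi,y_l\rangle^2\le4\delta^2\log(2\sqrt2N^2)\le16\delta^2\log N.\qquad\square$$

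Finally, for $\tau\ge0$ put $[y]_\tau=y-\Pr_{B_\tau}y$, where $B_\tau$ is the closed ball of radius $\tau$ about $0$. This vector lies on the segment from $0$ to $y$ and has norm $(\|y\|-\tau)^+$. It is $1$-Lipschitz in $y$ and in $\tau$ separately. Replacing entries $u_i$ by $[u_i]_{\tau_i}$ can only enlarge $Q(u)$.

## 2 Merging theorems

We begin with the main result.

**Theorem 2.1** *Let $d\ge2$ and $\varepsilon>0$, and put*
$$D=\min\{d,\log(2+\varepsilon m)\},\qquad\Theta=\min\Big\{1,\frac1m+\frac{\varepsilon}{\sqrt D}\Big\}.$$
*Then*
$$\Theta/2000\le\kappa(\varepsilon)\le4000\,\Theta.$$
*In particular, if $m=d=\infty$, no $L$-rule has positive efficiency, however large $L$ is.*

*Proof* Step 1 gives the lower bound, and Steps 2–5 give the upper bound.

**Step 1.** *Some $(1+\varepsilon)$-rule has efficiency $\Theta/2000$.*

Put $\beta=\min\{1/4,\varepsilon/(112\sqrt D)\}$. Since $D\ge\log2$, we have $\beta\le\varepsilon$.

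First let $m<\infty$ and $k=\lceil\varepsilon m\rceil$. Let $\tau=\tau(u)$ be the $(k+1)$th largest of the numbers $\|u_i\|$, with $\tau=0$ if $k\ge m$. Define
$$\tilde u_i=[u_i]_\tau,\qquad\bar u=\frac1m\sum_iu_i,\qquad\Phi(u)=\frac14\bar u+\beta\operatorname{st}K(\tilde u).$$

The map $u\mapsto\tilde u$ is $2$-Lipschitz, and $\tilde u$ has at most $k$ nonzero entries. So $K(\tilde u)$ is a linear image of the intersection of a half-space with a simplex having at most $k+1$ vertices. Each edge of the simplex contributes at most one new vertex. Hence $K(\tilde u)$ has at most $(k+1)^2$ vertices, where $k+1\le2+\varepsilon m$.

By Lemmas 1.2 and 1.3, the map $x\mapsto\operatorname{st}K(\widetilde{r(x)})$ has Lipschitz constant at most $2\cdot2\cdot7\cdot4\sqrt D=112\sqrt D$. The remaining part of $Sx$ is $\frac34x+\frac1{4m}\sum T_ix$, which is nonexpansive. Thus $\Phi$ is a $(1+\varepsilon)$-rule.

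Let $q\in Q(u)\subseteq Q(\tilde u)$ and $y=\operatorname{st}K(\tilde u)$. We have $\|\bar u\|^2\le\frac1m\sum\|u_i\|^2\le2\langle\bar u,q\rangle$. Together with (1.8), this gives
$$\|\Phi(u)\|^2\le(\tfrac14+\beta)\big(\tfrac14\|\bar u\|^2+\beta\|y\|^2\big)\le\langle\Phi(u),q\rangle.$$
Using $|\tilde u|=|u|-\tau$ and $k/m\ge\beta$, we obtain
$$2\langle\Phi(u),q\rangle-\|\Phi(u)\|^2\ge\langle\Phi(u),q\rangle\ge\frac{|u|^2+k\tau^2}{8m}+\frac\beta8(|u|-\tau)^2\ge\Big(\frac1{8m}+\frac\beta{16}\Big)|u|^2.$$
The last coefficient is at least $\Theta/2000$.

If $m=\infty$ and $d<\infty$, the same argument applies to $\Phi(u)=\beta\operatorname{st}K(u)$, with $\bar u$ and $\tau$ replaced by $0$. If $m=d=\infty$, take $\Phi=0$.

**Step 2.** *For the upper bound, the rule may be assumed symmetric.*

Let $\Phi$ be a $(1+\varepsilon)$-rule of efficiency $\kappa$. Fix $\Gamma'\subseteq\Gamma$ with $M$ elements, where $M$ is a power of $2$, and a subspace $E$ with $2\le\dim E<\infty$. Restrict $\Phi$ to the elements of $\mathcal U$ supported in $\Gamma'$ with entries in $E$, and compose it with $\Pr_E$. Inequalities (1.4) and (1.5) persist for $q,h\in E$.

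We now average over symmetries, a familiar device (see [9]). Let $\Phi_N(u)$ be the mean of
$$\lambda^{-1}O^{-1}\Phi\big((\lambda Ou_{\pi(i)})_i\big).$$
Here $\pi$ is a uniform permutation of $\Gamma'$, $O$ is a Haar-distributed orthogonal map of $E$, and $\lambda$ has law $d\lambda/(\lambda\log N)$ on $[1,N]$, all independent. The integrand is continuous by Lemma 1.1(iii). By (1.4) its norm is at most $2\|q\|$ for any $q\in Q(u)\cap E$.

Take the pointwise limit of $\Phi_N$ along a free ultrafilter on the integers $N\ge2$, and call it $\Phi$ again. Conditions (1.4) and (1.5) are closed, convex in $\Phi$, and invariant under the transformations used. So (1.4)–(1.6) still hold in $E$. The new map is permutation invariant and positively homogeneous, and it commutes with orthogonal maps.

In particular, there are numbers $s_k$ such that
$$\Phi(y1_A)=s_ky\qquad\text{whenever }y\in E\text{ and }A\subseteq\Gamma'\text{ has }k\text{ elements}.$$
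Taking $q=y/2$ in (1.4) gives $s_k-s_k^2\ge\kappa$, so $\kappa\le s_k\le1$.

**Step 3.** *If $k\le M$ is a power of $2$, then*
$$s_k\le82\,(k/M+\varepsilon).\tag{2.1}$$

This is clear for $k=M$. Suppose $2k\le M$, and take disjoint sets $A,B\subseteq\Gamma'$ of size $k$. For orthonormal $e_0,e_1\in E$, put
$$y=e_0+e_1,\qquad y'=e_0-e_1,\qquad w=y1_A+y'1_B.$$
By symmetry, $\Phi(w)=2be_0=b(y+y')$ for some real $b$. Let $0<t\le1$ and $\eta=(t+1/t)/2\le1/t$. Both pairs used below are compatible through $e_0$.

First apply (1.6) to $u=w$, $u'=y1_A$ and $h=(y'+y/t)/2$. Here $h\in Q(y'1_B)$ and $\|h\|^2=\eta/t$, so
$$s_k\le(1+t)b+\varepsilon\eta.$$
Next apply (1.6) to $u=(1+t)e_01_{A\cup B}$, $u'=w$ and $h=\eta e_0$. The nonzero entries of $u-u'$ are $te_0\pm e_1$, so $h\in Q(u-u')$. We get
$$2b\le(1+t)s_{2k}+\varepsilon\eta.$$

With $a=s_{2k}/2$, these two inequalities imply $s_k\le(1+3t)a+2\varepsilon/t$. If $a\ge\varepsilon$, the choice $t=\sqrt{\varepsilon/a}$ gives $s_k\le a+5\sqrt{a\varepsilon}$. If $a<\varepsilon$, the choice $t=1$ gives $s_k\le6\varepsilon$. In both cases,
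$$\sqrt{s_k}\le\sqrt{s_{2k}/2}+\tfrac52\sqrt\varepsilon.$$
Iterating up to $s_M\le1$ yields $\sqrt{s_k}\le\sqrt{k/M}+9\sqrt\varepsilon$, and (2.1) follows.

**Step 4.** *If $n\ge4$, $2^n\le M$ and $\dim E\ge n+1$, then*
$$\kappa\le\frac{930\,(2^n/M+\varepsilon)}{\sqrt n}.\tag{2.2}$$

Identify a subset $A\subseteq\Gamma'$ with $\{-1,1\}^n$, and take orthonormal $e_0,\dots,e_n\in E$. For $\gamma\in A$, put
$$\hat\gamma=\frac1{\sqrt n}\sum_{j=1}^n\gamma_je_j,\qquad\mu_\gamma=\frac1n\sum_{j=1}^n\gamma_j,\qquad a_\gamma=(\mu_\gamma^+)^2,\qquad u_\gamma=a_\gamma(e_0+\hat\gamma)+\frac{e_0}n.$$
Let $u$ vanish outside $A$. Then $2\le|u|^2\le4$. Write $\varphi_j=\langle\Phi(u),e_j\rangle$.

The vector $q=e_0/n+n^{-1/2}\sum_{j=1}^ne_j$ belongs to $Q(u)$, because
$$2\langle u_\gamma,q\rangle=2a_\gamma\mu_\gamma+\frac{2a_\gamma}n+\frac2{n^2}\ge2a_\gamma^2+\frac{2a_\gamma}n+\frac1{n^2}=\|u_\gamma\|^2.$$
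Hence (1.4) gives
$$\kappa\le\frac{\varphi_0}n+\frac1{\sqrt n}\sum_{j=1}^n\varphi_j.\tag{2.3}$$
Since $|u|\le2$, we may apply (1.6) to the compatible pair $2e_01_A$, $u$ with $h=2e_0$. This gives
$$\varphi_0\le2s_{2^n}+2\varepsilon.\tag{2.4}$$

To bound $\varphi_j$ for $j\ge1$, we compare $u$ with a slightly tilted mirror image of itself. Put $v=e_j-4e_0/n$. Let $R$ and $R_0$ be the reflections in $v^\perp$ and $e_j^\perp$, respectively. Then $\|v\|^2\le2$ and $\|R-R_0\|\le8/n$.

Let $\gamma'$ be $\gamma$ with its $j$th sign reversed. Put $u^*_\gamma=Ru_{\gamma'}$ on $A$, and $u^*=0$ elsewhere. By Step 2, $\Phi(u^*)=R\Phi(u)$. The vector $e_0+4e_j/n$ is fixed by $R$ and has positive inner product with every $u_\gamma$. Thus $u^*$ and $u$ are compatible.

Fix $\gamma$, and put $\theta=a_\gamma+a_{\gamma'}+2/n$ and $\Delta=|a_\gamma-a_{\gamma'}|$. Since $|\sqrt{a_\gamma}-\sqrt{a_{\gamma'}}|\le2/n$ and $\theta\ge2/n$, we have
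$$\Delta\le\frac{2\sqrt{2\theta}}n\le\frac{2\theta}{\sqrt n}.$$
Consequently,
$$\langle u^*_\gamma-u_\gamma,v\rangle=-\langle u_{\gamma'}+u_\gamma,v\rangle\ge\frac{4\theta}n-\frac\Delta{\sqrt n}\ge\frac{2\theta}n.$$
Also $\|R_0u_{\gamma'}-u_\gamma\|=\sqrt2\,\Delta$ and $\|u_{\gamma'}\|^2\le2(a_{\gamma'}+1/n)^2\le4\theta$. Therefore
$$\|u^*_\gamma-u_\gamma\|\le\sqrt2\,\Delta+\frac8n\|u_{\gamma'}\|\le\frac{20\sqrt\theta}n.$$

The last two displays show that $h=100v/n$ lies in $Q(u^*-u)$. Now (1.6) gives $2\langle\Phi(u),v\rangle\le100\varepsilon\|v\|^2/n$, whence
$$\varphi_j\le(4\varphi_0+100\varepsilon)/n.$$
By (2.3) and (2.4), $\kappa\le(10s_{2^n}+110\varepsilon)/\sqrt n$. Inserting (2.1) proves (2.2).

**Step 5.** *We have $\kappa\le4000\,\Theta$.*

Since $\kappa\le1$, we may assume $\Theta<1$, so that $\varepsilon<\sqrt D$. If $m<\infty$, take $M$ with $m/2<M\le m$. If $m=\infty$, then $M$ can be arbitrarily large.

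If $D\le10$, then (2.1) gives $\kappa\le s_1\le82(1/M+\varepsilon)$. Hence $\kappa\le82(2/m+\varepsilon)\le260\,\Theta$.

If $10<D<\infty$, take $n=\lceil D/2\rceil$, so that $4\le n\le D-1\le d-1$. Since
$$\varepsilon m\ge\exp(D)-2\ge2^D\sqrt D,$$
we have $2^n\le\min\{m,\varepsilon m\}$. Thus we may use (2.2) with $2^n\le M$ and $2^n/M\le2\varepsilon$. It gives $\kappa\le2790\,\varepsilon/\sqrt n\le4000\,\Theta$.

If $D=\infty$, let $M\to\infty$ and then $n\to\infty$ in (2.2). This gives $\kappa=0$. □

For fixed $\varepsilon>0$ and $m\to\infty$, the optimal efficiency is therefore of order $1/\sqrt{\log m}$ in infinite dimension, and it stays bounded away from zero in each finite dimension. At $\varepsilon=0$ nonlinear rules disappear, much as in Harsanyi's theorem on the aggregation of utilities [11].

**Theorem 2.2** *Let $d\ge2$. For every $1$-rule $\Phi$ there are constants $b_i\ge0$ with $\sum_ib_i\le1$ such that $\Phi(u)=\sum_ib_iu_i$ for all finitely supported $u\in\mathcal U$. Moreover,*
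$$\kappa(0)=(1+\sqrt m)^{-2}.$$

*Proof* **Step 1.** *The rule is linear.*

Fix a unit vector $e$ and let $P=\{y:\langle y,e\rangle>0\}$. Let $\Omega$ consist of the finitely supported $u$ with entries in $P\cup\{0\}$. Any two of them are compatible.

Suppose that $u,u'\in\Omega$ differ only at $i$. Put $\delta=u_i-u_i'$ and $v=\Phi(u)-\Phi(u')$. For every $z\perp\delta$ we have $\delta/2+z\in Q(u-u')$, so (1.5) gives
$$\|v\|^2\le\langle v,\delta\rangle+2\langle v,z\rangle.$$
Hence $v=b\delta$ for some $b\in[0,1]$.

Keep the other entries fixed. Changing the $i$th entry from $0$ to $y\in P$ then adds a vector $b(y)y$ to $\Phi$. Since $b(y)y-b(y')y'$ is parallel to $y-y'$, we get $b(y)=b(y')$ for linearly independent $y,y'$. As $d\ge2$, the coefficient $b(y)$ is constant on $P$.

Next, change two zero entries $i,j$ to independent vectors $y,y'\in P$, in the two possible orders. Comparing the coefficients of $y$ shows that the coefficient at $i$ is the same whether the $j$th entry is $y'$ or $0$. Removing entries one at a time, we find that it does not depend on the other entries. So $\Phi(u)=\sum b_iu_i$ on $\Omega$.

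The half-spaces belonging to non-opposite vectors $e$ overlap, so the $b_i$ do not depend on $e$. Every nonzero finitely supported $u\in\mathcal U$ lies in the set $\Omega$ determined by $e=q/\|q\|$, where $q\in Q(u)$. Finally, (1.5) with $u=e1_A$, $u'=0$ and $h=e/2$ gives $\sum_{i\in A}b_i\le1$ for finite $A$.

**Step 2.** *The value of $\kappa(0)$.*

Suppose that $\Phi$ has efficiency $\kappa>0$. By (1.4) with $u=e1_A$ and $q=e/2$, we have $\kappa\le\sum_{i\in A}b_i<1$ for every finite nonempty $A$. Hence $m<\infty$, which settles the case $m=\infty$. Also $b_*=1-\sum_ib_i>0$.

The quantity
$$V(u)=\sum_jb_j\|u_j\|^2-\Big\|\sum_jb_ju_j\Big\|^2$$
is the variance of the probability measure with mass $b_j$ at $u_j$ and mass $b_*$ at $0$. Choose $i$ with $b_i$ smallest. Put $u_i=e$ and $u_j=y$ for $j\ne i$, with $y$ linearly independent of $e$. Some $q$ satisfies $2\langle u_j,q\rangle=\|u_j\|^2$ for all $j$, so (1.4) gives $\kappa\le V(u)$. Letting $y\to b_ie/(b_i+b_*)$, we obtain $\kappa\le b_ib_*/(b_i+b_*)$. Therefore
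$$\frac1\kappa\ge\frac1{b_*}+\frac1{b_i}\ge\frac1{b_*}+\frac m{1-b_*}\ge(1+\sqrt m)^2.$$

Conversely, the weights $b_j=1/(m+\sqrt m)$ define a $1$-rule with $b_*=1/(1+\sqrt m)$. For every $i$, the left side of (1.4) is then at least
$$V(u)\ge b_*\|\Phi(u)\|^2+b_i\|u_i-\Phi(u)\|^2\ge\frac{\|u_i\|^2}{(1+\sqrt m)^2}.\qquad\square$$

The assumption $d\ge2$ is needed. On the real line, the midpoint of $\min\{x,\inf_iT_ix\}$ and $\max\{x,\sup_iT_ix\}$ defines a $1$-rule of efficiency $1/4$ for every $\Gamma$.

The index set in [1, 2] is arbitrary. The next theorem shows how far Bruck's lemma extends to that setting. The well-ordering device is borrowed from proofs that metric spaces are paracompact [12].

**Theorem 2.3** *Let $d\ge2$.*

(i) *A faithful $1$-rule exists if and only if $\Gamma$ is at most countable.*

(ii) *For every $\Gamma$ and every $\varepsilon>0$ there is a faithful $(1+\varepsilon)$-rule such that, for every family, $S(C)\subseteq C$ and $\|Sx-p\|<\|x-p\|$ for all $x\in C\setminus F$ and $p\in F$.*

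*Proof* (i) For countable $\Gamma$, use Bruck's average. For uncountable $\Gamma$, some weight $b_i$ in Theorem 2.2 vanishes. On $C=\mathcal H$, take $T_i=0$ and $T_j=I$ for $j\ne i$. Then $F=\{0\}$, whereas $S=I$.

(ii) Well-order $\Gamma$. Put $\tau_i=\sup_{j<i}\|u_j\|$, with $\sup\emptyset=0$, and $\tilde u_i=[u_i]_{\tau_i}$. The nonempty intervals $(\tau_i,\|u_i\|]$ are disjoint, so $\sum_i\|\tilde u_i\|\le|u|$. Define
$$G(u)=\sum_i\|\tilde u_i\|\tilde u_i,\qquad\Psi(u)=G(u)/|u|,\qquad\Psi(0)=0.$$
Since $u\mapsto\tilde u$ is $2$-Lipschitz,
$$\|G(u)-G(u')\|\le\sum_i(\|\tilde u_i\|+\|\tilde u_i'\|)\|\tilde u_i-\tilde u_i'\|\le2(|u|+|u'|)\,|u-u'|.$$
Also $\|G(u')\|\le|u'|^2$. For $|u|\ge|u'|>0$, it follows that
$$\|\Psi(u)-\Psi(u')\|\le4|u-u'|+|u'|^2\Big(\frac1{|u'|}-\frac1{|u|}\Big)\le5|u-u'|.$$
The final bound is clear for $u'=0$ as well. So $\Phi=\beta\Psi$, with $\beta=\min\{1/2,\varepsilon/10\}$, is a $(1+\varepsilon)$-rule.

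For $u\ne0$ we have $\Psi(u)=\sum w_i\tilde u_i$, where $w_i=\|\tilde u_i\|/|u|$ and $\sum w_i\le1$. Hence $S(C)\subseteq C$, and for $q\in Q(u)$,
$$2\langle\Psi(u),q\rangle\ge\sum_iw_i\|\tilde u_i\|^2\ge\|\Psi(u)\|^2.$$
The middle sum is positive, because $\tilde u_i=u_i$ at the first index with $u_i\ne0$. Therefore
$$2\langle\Phi(u),q\rangle-\|\Phi(u)\|^2\ge\beta\langle\Psi(u),q\rangle>0.$$
This is the required strict inequality, and it implies faithfulness. □

When $m=d=\infty$, positive efficiency excludes a uniform Lipschitz bound. The best available Hölder exponent is $1/2$.

**Theorem 2.4**

(i) *For all $m$ and $d$, the rule $\Phi(u)=\frac12\Pr_{K(u)}0$ has efficiency $1/16$ and satisfies*
$$\|Sx-Sx'\|\le\|x-x'\|+2\sqrt{(\rho(x)+\rho(x'))\,\|x-x'\|}.$$

(ii) *Let $m=d=\infty$, and let a rule have efficiency $\kappa$. Suppose that a function $\omega$ satisfies $\|Sx-Sx'\|\le\omega(\|x-x'\|)$ for every family whenever $\rho(x),\rho(x')\le2$. Then $\omega(3/n)\ge\kappa/\sqrt n$ for all integers $n\ge6$.*

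*Proof* (i) The efficiency follows from (1.8). The continuity estimate is the known Hölder dependence of a projection on the set (cf. [13]). Let $y,y'$ be the points of least norm in $K(r(x))$ and $K(r(x'))$, and put $\delta=14\|x-x'\|$. Lemma 1.2 and the variational inequality for projections give
$$\langle y,y'-y\rangle\ge-\delta\|y\|,\qquad\langle y',y-y'\rangle\ge-\delta\|y'\|.$$
Adding them yields $\|y-y'\|^2\le\delta(\rho(x)+\rho(x'))$, which proves the estimate.

(ii) Use the notation of Step 4 in Theorem 2.1. For $\zeta\in\{-1,1\}^n$, define $u^\zeta$, supported in $A$, by
$$u^\zeta_\gamma=\langle\hat\gamma,\hat\zeta\rangle^+(e_0+\hat\gamma).$$
Then $|u^\zeta|^2=2$ and $\hat\zeta\in Q(u^\zeta)$, so $\kappa\le\langle\Phi(u^\zeta),\hat\zeta\rangle$.

If $\zeta,\zeta'$ differ in one sign, then $|u^\zeta-u^{\zeta'}|\le3/n$. Repeat the proof of Lemma 1.1(iii) with $e=e_0$ and $\eta=3/n$. The intermediate element has norm at most $\sqrt2+3/n\le2$, so
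$$\|\Phi(u^\zeta)-\Phi(u^{\zeta'})\|\le2\omega(3/n).$$
Now average over $\zeta$, pairing sign vectors that differ at $j$:
$$\kappa\le\frac1{\sqrt n}\sum_{j=1}^n\mathbb E\big[\zeta_j\langle\Phi(u^\zeta),e_j\rangle\big]\le\sqrt n\,\omega(3/n).\qquad\square$$

A mapping has to choose one displacement at each point, whereas a bifunction can retain the whole set $K(r(x))$. For problem (1.1), this removes all dependence on $m$ and $d$.

**Theorem 2.5** *Assume* (A₁)–(A₅), *with $\Gamma$ arbitrary, and put*
$$g(x,y)=\max_{v\in K(r(x))}\langle v,y-x\rangle,\qquad\tilde f=f+g.$$
*Then $\tilde f$ vanishes on the diagonal and satisfies* (A₂)–(A₄), *with constants $c_1+7$ and $c_2+7$. Moreover, $\operatorname{Sol}(\tilde f,C)=F\cap\operatorname{Sol}(f,C)$, and every point $p$ of this set satisfies*
$$\tilde f(x,p)\le-\tfrac18\sup_i\|x-T_ix\|^2\quad\forall x\in C.\tag{2.5}$$

*Proof* The bounded sets $K(r(x))$ depend on $x$ in a $14$-Lipschitz way. Hence $g$ is jointly continuous, and
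$$g(x,z)\le g(x,y)+g(y,z)+14\|x-y\|\,\|y-z\|.$$
The last term is at most $7\|x-y\|^2+7\|y-z\|^2$. Each $g(x,\cdot)$ is convex and continuous on $\mathcal H$, and so it is subdifferentiable. This proves (A₂)–(A₄).

Let $p\in F\cap\operatorname{Sol}(f,C)$. Then $g(p,\cdot)=0$, so $p\in\operatorname{Sol}(\tilde f,C)$. By (A₁) we have $f(x,p)\le0$, and by (1.8) we have $g(x,p)\le-\rho(x)^2/8$. This proves (2.5) for such $p$.

Conversely, let $x\in\operatorname{Sol}(\tilde f,C)$. By (A₅) and (2.5), $\rho(x)=0$. Thus $x\in F$ and $g(x,\cdot)=0$, whence $x\in\operatorname{Sol}(f,C)$. □

We do not claim that $\tilde f$ is pseudomonotone. Inequality (2.5) does give $\tilde f(x,p)\le0$ at every solution $p$, which is the consequence of pseudomonotonicity used in the extragradient estimate [1, Lemma 1.1].
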